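# Sieving Instance-Dependent Label Noise without Learning: A Shuffle Dimension Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample sieve decides which labels in a training set are corrupted. The sieve CORES² of Cheng et al. (2021) has a population-level guarantee under an unusual condition: on every instance, each wrong label is at most $\beta$ times as likely as it is in the noisy data overall. We ask which classes of classifiers can be sieved from $N$ examples under this condition, with no bound on the number of labels. The answer is governed by the *shuffle dimension* $d$, the largest number of points on which the class fits every rearrangement of some distinct labels. Sieving is possible exactly when $d$ and a simpler VC-type parameter are finite. With these parameters and the noise margin fixed, the worst-case minimax fraction of wrongly sieved examples is of order

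$$\min\{1,\ (\beta^{d+1}/N)^{1/(d+2)}\},$$

with no logarithmic loss. In particular, some classes that cannot be PAC learned even from clean labels can be sieved at a polynomial rate. The proof rests on a Sauer-type lemma: the largest family of permutations of $K$ points with shuffle dimension at most $d$ has size $(\Theta(1)K^{d/(d+1)})^K$, with absolute constants. This extends Cibulka's theorem on reverse-free families from $d=1$ to every $d$.

## 1 Introduction

Many methods for learning with noisy labels first split the training set into clean and corrupted examples. The split is usually justified through learning: if the trained classifier is accurate, the labels it disagrees with are the wrong ones. However, a sieve only has to check the labels in front of it, and checking may be easier than predicting.

Cheng et al. (2021) train with a confidence regularizer of weight $\beta$, derived from the loss on randomly re-paired features and labels. Their Theorem 4 requires $\beta$ to lie in a window whose lower end implies

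$$\mathbb P(\widetilde Y=j\mid X)\le\beta\,\mathbb P(\widetilde Y=j)\qquad\text{for every wrong label } j. \tag{1}$$

Their Corollary 1 then gives a perfect split with unlimited capacity and enough examples. It does not say how many examples are enough, or how that number depends on the class.

We read (1) as a noise model in its own right. It says that corrupted examples are dominated by examples with shuffled labels. A class that fits shuffled labels poorly should therefore fit few corrupted examples, however flexible it is otherwise. We make this quantitative and show that the resulting bounds are tight.

Our contributions are as follows.

1) We characterize the classes that can be sieved under (1). For every class, the minimax error either decays polynomially or stays above $1/22$ for all $N$ (Theorem 4).

2) We determine the optimal worst-case rate in both $N$ and $\beta$. Error $\varepsilon$ takes $\Theta(\beta^{d+1}/\varepsilon^{d+2})$ examples. The sieve attaining this rate needs no information about the noise (Theorems 2 and 3).

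3) We determine the maximum size of a family of permutations of shuffle dimension at most $d$, up to an absolute constant factor per coordinate (Theorem 1).

4) We show that strictly monotone maps, which are not PAC learnable, have dimension-free minimax sieve error $\Theta(N^{-1/3})$ (Corollary 2).

**Other related works.** Multiclass learnability is characterized by the DS dimension (Brukhim et al., 2022). Recent agnostic and bounded-noise rates involve the DS and Natarajan dimensions (Cohen et al., 2025; Pabbaraju, 2026; Li et al., 2026). Both can be infinite for the classes that we sieve. The closest combinatorial result is due to Cibulka (2013), who proved the case $d=1$ of Theorem 1. To our knowledge, the cases $d\ge2$ and the statistical results are new. Appendix A gives further references and credits the tools that we borrow.

## 2 Shuffled Labels and the Agreement Sieve

Let $\mathcal X$ and $\mathcal Y$ be countable, and let $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ be a nonempty class of classifiers. Triples $(x_n,y_n,\tilde y_n)$, $n\in[N]$, are independent copies of $(X,Y,\widetilde Y)$. The clean labels $y_n$ are hidden. Write $\mu$ for the law of $X$, and set

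$$T_j(x):=\mathbb P(\widetilde Y=j\mid X=x),\qquad \pi_j:=\mathbb P(\widetilde Y=j).$$

A *sieve* is a possibly randomized map from $(x_n,\tilde y_n)_{n\in[N]}$ to $v\in\{0,1\}^N$. Its error is

$$\operatorname{err}(v):=\frac1N\,\bigl|\{n: v_n\ne\mathbb 1(\tilde y_n=y_n)\}\bigr|.$$

A collection of feature–label pairs is *realizable* if one $f\in\mathcal F$ agrees with all of them.

### 2.1 Shuffle Dimension

> **Shuffle dimension.** $d(\mathcal F)$ is the supremum of all $m$ for which there are points $x_1,\dots,x_m$ and distinct labels $y_1,\dots,y_m$ such that $\{(x_i,y_{\sigma(i)})\}_{i\in[m]}$ is realizable for every permutation $\sigma$.
>
> **Sink dimension.** $s(\mathcal F)$ is the supremum of all $m$ for which there are points $x_1,\dots,x_m$, one label $a$, and labels $b_1,\dots,b_m\ne a$ such that every labeling in $\prod_i\{a,b_i\}$ is realizable.

Both shattering properties pass to smaller $m$.

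**Why are there two dimensions?** Condition (1) restricts flips into rare labels severely, and the shuffle dimension measures how many such flips the class can fit. The condition says little about flips into a frequent label. The sink dimension handles these. It is the Natarajan dimension with one of the two labelings required to be constant.

Our first result shows that a class of small shuffle dimension fits very few shuffles of a long label sequence.

**Theorem 1.** *(A Sauer Lemma for Permutations) Let $K\ge2$ and $d\ge1$. The largest size $\Pi(K,d)$ of a family of permutations of $[K]$ with shuffle dimension at most $d$ satisfies*

$$\Bigl(\tfrac16K^{d/(d+1)}\Bigr)^K\le\Pi(K,d)\le\Bigl(2^{16}K^{d/(d+1)}\Bigr)^K .$$

The proof is in Appendix B.2. We have not optimized numerical constants.

### 2.2 The Agreement Sieve

> **Agreement sieve.** Choose $\hat f\in\mathcal F$ maximizing $\sum_n\mathbb 1(f(x_n)=\tilde y_n)$, and output $v_n=\mathbb 1(\hat f(x_n)=\tilde y_n)$.

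We also allow $\hat f$ to fall short of the maximum by at most $\xi N$. We call $\xi\ge0$ the *slack*, and it may depend on the data.

**Relation to CORES².** When run over confident (one-hot) predictors, the first round of CORES² is an agreement sieve with slack. If the noisy classes are balanced in the population, this slack does not change the rate proved below. See Appendix C.1.

## 3 Theoretical Guarantees of the Sieve

Fix $\beta\ge1$ and $\gamma\in(0,1/2]$. The following assumptions concern all $x$ with $\mu(x)>0$.

**Assumption 1.** *(Realizable clean labels)* $Y=f^*(X)$ for some $f^*\in\mathcal F$.

**Assumption 2.** *(Margin)* $T_{f^*(x)}(x)-T_j(x)\ge\gamma$ for all $j\ne f^*(x)$.

**Assumption 3.** *(Domination by shuffled labels)* $T_j(x)\le\beta\pi_j$ for all $j\ne f^*(x)$.

**Scope of the assumptions.** Assumptions 1 and 2 are those of Cheng et al. (2021), with a specified class and an explicit margin. Assumption 3 is (1). For example, suppose a label is replaced, with instance-dependent probability $\eta(x)$, by a draw from a fixed distribution. Then Assumption 3 holds with $\beta=\sup_x\eta(x)/\mathbb E\eta(X)$. Our upper bound does not use the rest of the CORES² window, and our hard distributions satisfy all of it (Appendix C.2).

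Define the minimax sieve error

$$R_N(\mathcal F):=\inf_{\text{sieves}}\ \sup\ \mathbb E[\operatorname{err}(v)],$$

where the supremum is over all distributions satisfying Assumptions 1–3.

### 3.1 Error of the Agreement Sieve

**Theorem 2.** *(Main Theorem: Sieve Error) Suppose $d(\mathcal F)\le d$ and $s(\mathcal F)\le s$ for integers $d,s\ge1$. Under Assumptions 1–3, every agreement sieve with slack $\xi$ satisfies*

$$\mathbb E[\operatorname{err}(v)]\le\frac{2^{20}}{\gamma}\max\Biggl\{\underbrace{\Bigl(\frac{\beta^{d+1}}N\Bigr)^{\frac1{d+2}}}_{\text{rare labels}},\ \underbrace{(d+1)\log_2(N+1)\sqrt{\frac{\beta s}{\gamma N}}}_{\text{frequent labels}}\Biggr\}+\frac{4\,\mathbb E\xi}\gamma .$$

The number of labels does not appear. The exponent comes from a balance between two costs. Specifying about $q^{-(d+1)}$ of the rare-label pairs that a classifier fits confines all the others to a set of $\mu\otimes\pi$-measure about $q$. Such a set receives at most about $\beta qN$ corrupted examples. The costs agree at $q=(\beta N)^{-1/(d+2)}$. Appendix B.1 gives the proof.

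### 3.2 Optimality among All Sieves

Both terms in Theorem 2 are needed.

**Theorem 3.** *(Lower Bounds) For all $d,s\ge1$ there are classes $\mathcal F_d$ and $\mathcal F'_s$, with (shuffle, sink) dimensions $(d,1)$ and $(1,s)$ respectively, such that for all $N,\beta,\gamma$,*

$$R_N(\mathcal F_d)\ge\frac1{88}\min\Bigl\{1,\Bigl(\frac{\beta^{d+1}}N\Bigr)^{\frac1{d+2}}\Bigr\},\qquad R_N(\mathcal F'_s)\ge\frac1{132}\min\Bigl\{1,\sqrt{\frac{\beta s}N}\Bigr\}.$$

The proof is in Appendix B.3. For fixed $d,s,\gamma$, the frequent-label term is $O(\beta^{1/2}N^{-1/3})$, so the rare-label term dominates it. This gives the exact rate.

**Corollary 1.** *Fix $d,s\ge1$ and $\gamma$. Uniformly in $N$ and $\beta$,*

$$\sup_{\mathcal F:\ d(\mathcal F)\le d,\ s(\mathcal F)\le s}R_N(\mathcal F)=\Theta\Bigl(\min\bigl\{1,(\beta^{d+1}/N)^{1/(d+2)}\bigr\}\Bigr).$$

Thus the worst-case error tends to zero exactly when $\beta=o(N^{1/(d+1)})$.

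### 3.3 Which Classes Can Be Sieved

**Theorem 4.** *(Characterization) Fix $\beta$ and $\gamma$. If $d(\mathcal F)$ and $s(\mathcal F)$ are finite, then $R_N(\mathcal F)=O(N^{-1/(d(\mathcal F)+2)})$, and the agreement sieve attains this bound. Otherwise $R_N(\mathcal F)>1/22$ for every $N$.*

The proof is in Appendix B.4. In particular, the agreement sieve is uniformly consistent whenever any sieve is.

## 4 Examples

**Strictly monotone maps.** For $\mathcal X\subseteq\mathbb Q^k$, let $\mathcal M(\mathcal X)$ consist of all $f:\mathcal X\to\mathbb Q^k$ with

$$\langle f(x)-f(x'),\,x-x'\rangle>0\qquad\text{for } x\ne x'.$$

Gradients of strictly convex functions satisfy this inequality. Swapping two labels reverses its sign, so the shuffle dimension is $1$. The maps are injective, so the sink dimension is at most $1$.

**Corollary 2.** *For fixed $\gamma$, $\ \sup_{k,\ \mathcal X\subseteq\mathbb Q^k}R_N(\mathcal M(\mathcal X))=\Theta(\min\{1,(\beta^2/N)^{1/3}\})$.*

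The upper bound is Theorem 2. The lower bound is proved at the end of Appendix B.3.

**Sieving without learning.** The class $\mathcal M(\mathbb N)$ contains every map with $f(i)\in\{2i,2i+1\}$. Its Natarajan dimension is infinite, so it is not PAC learnable under the 0-1 loss even from clean labels. Without Assumption 3 it cannot be sieved either. To see this, apply Lemma 6 below with independent uniform $f^*(i)\in\{2i,2i+1\}$ and with $Q_i$ uniform on the same pair. Every sieve then has error at least $1/(8e)$. Condition (1) therefore changes which classes can be sieved.

**Neither dimension is redundant.** The injections $\mathbb N\to\mathbb N$ have $s=1$ and $d=\infty$. The maps on positive integers with $f(x)\in\{0,x\}$ have $d=1$ and $s=\infty$.

## 5 Conclusions

Under the noise condition of CORES², sieving has its own capacity theory, in which the ability to fit shuffled labels sets the exponent of the error. Our rate is worst-case over classes and label sets, and individual classes may admit faster rates. We have not determined the optimal dependence on $\gamma$, or whether the factor $(d+1)\log N$ in the lower-order term is needed. The results are statistical, since maximizing agreement may be computationally hard.

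# Appendix

Section A discusses earlier work, Section B contains the proofs, and Section C relates our setting to CORES² in detail.

## A Further Related Works

*Noisy labels.* Massart and Nédélec (2006) give rates for binary VC classes under a margin condition, and Menon et al. (2016) study consistency under binary instance-dependent noise. These works concern prediction. Re-paired examples appear in the peer loss of Liu and Guo (2020), which motivated CORES². Fitting random labels is the capacity test of Zhang et al. (2017).

*Sauer-type lemmas.* Families of permutations with shuffle dimension $1$ are exactly the reverse-free families of Füredi et al. (2010). Cibulka (2013) showed that their maximum size is $K^{K/2+O(K/\log K)}$. The VC dimension of permutations studied by Raz (2000) and Cibulka and Kynčl (2012) is a different notion: it concerns relative order, and the values used may vary between patterns. The sharp inequality of Hanneke et al. (2026) uses list versions of the DS dimension, which are infinite for monotone maps.

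*Borrowed tools.* Hypergraph containers are due to Balogh et al. (2015) and Saxton and Thomason (2015). We use the version of Campos and Samotij (2024). Iterating containers through a balanced supersaturation bound follows Morris and Saxton (2016). The conditionally independent sampling in Lemma 2 is familiar from entropy proofs of Sidorenko-type inequalities (Szegedy, 2014). The halving argument in Lemma 5 is due to Alon et al. (2021).

## B Proof for Theorems

We begin with the main theorem, whose counting lemma also yields Theorem 1. Throughout, $m:=d+1\ge2$.

### B.1 Proof for Theorem 2

**Lemma 1** (Campos and Samotij, 2024, Theorem A). *Let $\mathcal H$ be an $m$-uniform hypergraph on a finite set $V$, and let $p>0$. There are a family $\mathcal S$ of subsets of $V$, each of size at most $8m^2p|V|$, and sets $C(S)\subseteq V$ for $S\in\mathcal S$, such that:*

*(a) every independent set $I$ satisfies $S\subseteq I\subseteq C(S)$ for some $S\in\mathcal S$;*

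*(b) for each $C=C(S)$ there is a family $\mathcal E$ of subsets of $C$, each of size at least two, such that every edge inside $C$ contains a member of $\mathcal E$ and $\sum_{E\in\mathcal E}p^{|E|}\le p|C|$.*

The cited theorem assumes $p\le1/(8m^2)$. For larger $p$ the statement is trivial, with $S=C(S)=I$ and $\mathcal E=\emptyset$.

For the next two lemmas, fix sequences $x_1,\dots,x_K\in\mathcal X$ and $y_1,\dots,y_K\in\mathcal Y$, with repetitions allowed. The *cell* $(a,b)\in[K]^2$, in row $a$ and column $b$, represents the pair $(x_a,y_b)$. We first show that a dense set of cells cannot have property (b).

**Lemma 2.** *Let $q>0$ and $G\subseteq[K]^2$ with $|G|\ge qK^2$. Suppose each label appearing in $G$ occupies at most $qK/(4m^2)$ columns, and that $p|G|\ge64m^4(2/q)^m$. Let $\mathcal E$ be a family of subsets of $G$, each of size at least two, such that every unrealizable $m$-subset of $G$ contains a member of $\mathcal E$. Then $\sum_{E\in\mathcal E}p^{|E|}\ge2p|G|$.*

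*Proof.* Delete all rows with fewer than $qK/2$ cells of $G$. The remaining set $G'$ has $|G'|\ge|G|/2$. Let $\deg(a)$ be the number of its cells in row $a$. Sample as follows.

- Choose $a_1$ with probability $\deg(a_1)/|G'|$.
- Choose $\mathbf b=(b_1,\dots,b_m)$ independently and uniformly among the columns $b$ with $(a_1,b)\in G'$.
- Given $\mathbf b$, choose $a_2,\dots,a_m$ independently of each other and of $a_1$, each from the conditional law of $a_1$ given $\mathbf b$.

Every $(a_i,b_j)$ is uniform on $G'$, and $a_1,\dots,a_m$ are i.i.d. given $\mathbf b$.

Call a value of $\mathbf b$ *good* if its labels are distinct and its probability is at least $K^{-m}/4$. Two given coordinates share a label with probability at most $1/(2m^2)$, so the first requirement fails with probability at most $1/4$. There are at most $K^m$ values, so the same holds for the second. Hence $\mathbb P(\mathbf b\text{ is good})\ge1/2$. For good $\mathbf b$, Bayes' rule gives

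$$\mathbb P(a_i=a\mid\mathbf b)\le\frac{\deg(a)^{1-m}/|G'|}{K^{-m}/4}\le\frac{4K(2/q)^{m-1}}{|G'|}. \tag{2}$$

If $\mathbf b$ is good, then since $d(\mathcal F)<m$, some permutation $\sigma$ makes $\{(a_i,b_{\sigma(i)})\}_{i\in[m]}$ unrealizable. These are $m$ distinct cells of $G$, so they contain a member of $\mathcal E$.

Fix $E=\{e_1,\dots,e_t\}\in\mathcal E$. If $E$ is contained in such a set, then $e_l=(a_{i_l},b_{j_l})$ for all $l$, for some distinct $i_1,\dots,i_t$ and distinct $j_1,\dots,j_t$. There are at most $m^{2t}\le m^{4(t-1)}$ choices of these indices.

For a fixed choice we may assume $i_1=1$, by exchangeability. Reveal $(a_1,b_{j_1})$, then the rest of $\mathbf b$, and then the other rows. By (2), the probability that $\mathbf b$ is good and all $t$ equalities hold is at most

$$\frac1{|G'|}\Bigl(\frac2{qK}\cdot\frac{4K(2/q)^{m-1}}{|G'|}\Bigr)^{t-1}\le\frac2{|G|}\Bigl(\frac{8(2/q)^m}{|G|}\Bigr)^{t-1}\le\frac2{|G|}\Bigl(\frac p{8m^4}\Bigr)^{t-1}.$$

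Summing over the choices and using $t\ge2$ gives at most $p^{t-1}/(4|G|)$. Therefore $\frac12\le\sum_{E\in\mathcal E}p^{|E|}/(4p|G|)$. ∎

**Lemma 3.** *Let $k\ge1$ be an integer and $q\ge k^{-1/m}$. Call a cell light if its label occupies at most $qK/m^2$ columns. There are at most $(2^{16}qK^2/k)^k$ realizable sets of $k$ light cells.*

*Proof.* Put $q_j:=2^{9+j}q$ for $j\ge0$, and $z:=k/(q_0K^2)$. For a set $V$ of light cells, let

$$Z(V):=\sum_{I\subseteq V\text{ realizable}}z^{|I|}.$$

Let $Z_j$ be the maximum of $Z(V)$ subject to $|V|\le q_jK^2$. Then $Z_0\le e^{zq_0K^2}=e^k$.

Suppose $|V|\le q_{j+1}K^2$. Apply Lemma 1 to the hypergraph of unrealizable $m$-subsets of $V$, with

$$p:=\frac{64m^4(2/q_j)^m}{q_jK^2}.$$

Every $C(S)$ has fewer than $q_jK^2$ cells, because otherwise Lemma 2, with parameter $q_j$, would contradict property (b). Since $2^{10}m^6\le2^{8m}$ for $m\ge2$, every $S\in\mathcal S$ satisfies

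$$|S|\le2^{10}m^6(2/q_j)^m\le(2^9/q_j)^m=2^{-jm}q^{-m}\le4^{-j}k .$$

A realizable set $I$ is independent. It is determined by its set $S$ together with $I\setminus S$, which is a realizable subset of $C(S)$. We also have $z|V|\le2^{j+1}k$, and $\sum_{t\le h}w^t/t!\le(ew/h)^h$ for reals $0<h\le w$. Thus

$$Z_{j+1}\le Z_j\sum_{t\le4^{-j}k}\frac{(2^{j+1}k)^t}{t!}\le Z_j\,\bigl(e\,2^{3j+1}\bigr)^{4^{-j}k}.$$

For every $j$, it follows that

$$\frac{\ln Z_j}k\le1+\sum_{i\ge0}4^{-i}\bigl(1+(3i+1)\ln2\bigr)=\frac73+\frac83\ln2<7\ln2 .$$

Take $j$ with $q_j\ge1$. The required number is at most $z^{-k}2^{7k}=(2^{16}qK^2/k)^k$. ∎

We now return to the random sample. Given $q>0$, call a label $j$ *rare* if $\pi_j\le q/(2m^2)$, and *frequent* otherwise. Let $M$ be the largest number of corrupted examples with rare observed labels that a single $f\in\mathcal F$ fits.

**Lemma 4.** *If $q\ge(\beta N)^{-1/(m+1)}$, then $\mathbb EM\le(2^{17}+1)\beta qN$.*

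*Proof.* For $k\ge q^{-m}$, let $\rho_k$ be the probability that $k$ independent draws from $\mu\otimes\pi$ all have rare labels and are jointly realizable. We claim that

$$\rho_k\le k!\,(2^{16}q/k)^k. \tag{3}$$

Choose sequences of length $K$ whose empirical distributions converge in total variation to $\mu$ and $\pi$ as $K\to\infty$. This is possible because the spaces are countable. For large $K$, every cell with a rare label is light. Among $k$ independent uniform cells, two coincide with probability at most $k^2/K^2$. By Lemma 3, the cells are distinct, light and realizable with probability at most the right side of (3). Letting $K\to\infty$ proves the claim.

By Assumption 3, $\mathbb P(X=x,\widetilde Y=j,\widetilde Y\ne Y)\le\beta\mu(x)\pi_j$. Hence, for $k\ge q^{-m}$,

$$\mathbb P(M\ge k)\le\binom Nk\beta^k\rho_k\le(2^{16}\beta qN/k)^k .$$

The hypothesis gives $\beta qN\ge\max\{q^{-m},1\}$. So $\mathbb P(M\ge k)\le2^{-k}$ whenever $k\ge2^{17}\beta qN$. Summing over $k$ gives $\mathbb EM\le2^{17}\beta qN+1$. ∎

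The next lemma handles frequent labels. Put $\Lambda:=\log_2(N+1)$.

**Lemma 5.** *Fix $x_1,\dots,x_N$, their clean labels $y_n$, and a set $H$ of $r$ labels. There is $\mathcal G\subseteq\mathcal Y^N$ with $\ln|\mathcal G|\le rs\Lambda^2$ such that each $f\in\mathcal F$ has a $g\in\mathcal G$ satisfying $g_n=f(x_n)$ whenever $f(x_n)\in H\cup\{y_n\}$.*

*Proof.* Consider a family of patterns in $\{0,1,*\}^J$, where $|J|\le N$. It *shatters* a set of coordinates if all binary patterns occur on that set. Suppose it shatters no set larger than $s$. We show that its patterns can be completed to at most $(N+1)^{s\Lambda}$ binary vectors.

Let $\operatorname{sh}(\mathcal P)$ be the number of sets shattered by a subfamily $\mathcal P$. It lies between $1$ and $(N+1)^s$ if $\mathcal P$ is nonempty. Let $\mathcal P_0,\mathcal P_1$ be the subfamilies with values $0,1$ at coordinate $n$. A set shattered by both omits $n$, and $\mathcal P$ still shatters it after $n$ is added. Thus $\operatorname{sh}(\mathcal P)\ge\operatorname{sh}(\mathcal P_0)+\operatorname{sh}(\mathcal P_1)$.

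To complete a pattern, start with the whole family and scan the coordinates in order. At each coordinate, guess the bit whose subfamily has larger $\operatorname{sh}$, breaking ties toward $0$. If the pattern has the opposite bit, output that bit, record the coordinate, and pass to its subfamily. Otherwise output the guess and keep the current family. Each record at least halves $\operatorname{sh}$, so there are at most $s\Lambda$ records. The recorded set determines the output, which proves the bound.

Now start with $\mathcal G=\{(y_n)_n\}$ and process the labels $a\in H$ one at a time. For each current $g$, let $J=\{n:g_n\ne a\}$. Give $f$ the pattern that is $1$ where $f(x_n)=a$, is $0$ where $f(x_n)=g_n$, and is $*$ elsewhere. These patterns shatter no set larger than $s(\mathcal F)$.

Replace $g$ by one vector for each completion, obtained by writing $a$ at the ones of that completion. The new vector assigned to $f$ agrees with $f$ wherever $g$ did and wherever $f(x_n)=a$. Each of the $r$ steps increases $\ln|\mathcal G|$ by at most $s\Lambda^2$. ∎

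*Proof of Theorem 2.* Set

$$q:=\max\Bigl\{(\beta N)^{-1/(m+1)},\ m\Lambda\sqrt{s/(\gamma\beta N)}\Bigr\}.$$

There are at most $2m^2/q$ frequent labels. Condition on the features and take $\mathcal G$ from Lemma 5 for these labels. With $\theta:=1-\gamma/2$, define

$$W_g^+:=|\{n:\tilde y_n=g_n\ne y_n\}|,\quad W_g^-:=|\{n:\tilde y_n=y_n\ne g_n\}|,\quad\Xi:=\max_{g\in\mathcal G}\,(W_g^+-\theta W_g^-).$$

If $g_n\ne y_n$, Assumption 2 gives $T_{g_n}(x_n)\le(1-\gamma)T_{y_n}(x_n)$. For $\lambda:=\gamma/2$, concavity gives

$$1-e^{-\lambda\theta}\ge\theta(1-e^{-\lambda})=\theta e^{-\lambda}(e^\lambda-1)\ge(1-\gamma)(e^\lambda-1).$$

So each independent summand of $W_g^+-\theta W_g^-$ has moment generating function at most $1$ at $\lambda$. By Jensen's inequality and the choice of $q$,

$$\mathbb E\,\Xi\le\frac{\mathbb E\ln|\mathcal G|}\lambda\le\frac{4m^2s\Lambda^2}{\gamma q}\le4\beta qN. \tag{4}$$

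Let $A$ be the number of corrupted examples kept, and $B$ the number of clean examples discarded. Comparing $\hat f$ with $f^*$ gives $B\le A+\xi N$. For the vector $g$ assigned to $\hat f$, we have $A\le M+W_g^+$ and $W_g^-\le B$. Therefore

$$A\le M+\Xi+\theta(A+\xi N).$$

Rearranging yields

$$N\operatorname{err}(v)=A+B\le2A+\xi N\le\frac4\gamma(M+\Xi+\xi N).$$

By Lemma 4 and (4), $\mathbb E[\operatorname{err}(v)]\le2^{20}\beta q/\gamma+4\mathbb E\xi/\gamma$, which is the stated bound. ∎

### B.2 Proof for Theorem 1

*Upper bound.* Take $x_a=a$, $y_b=b$, $k=K$ and $q=K^{-1/m}$. If $K^{1-1/m}\ge m^2$, every cell is light. Each permutation in the family is a realizable set of $K$ cells, so Lemma 3 gives the bound. Otherwise $\sqrt K<m^2$, so $K^{1/m}<m^{4/m}<5$ and $K!\le(5K^{1-1/m})^K$.

*Lower bound.* Let $G$ contain each cell independently with probability $p=K^{-1/m}$. Let $\mathcal F_G$ consist of the permutations $\sigma$ whose graph lies in $G$ and for which no $m$-set $I$ has $I\times\sigma(I)\subseteq G$.

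Suppose all arrangements of $m$ labels $J$ on $m$ points $I$ were realizable. Then $I\times J\subseteq G$, and any permutation realizing one of the arrangements would violate the definition. Hence $d(\mathcal F_G)\le d$.

Fix $\sigma$ and condition on its graph lying in $G$, an event of probability $p^K$. Each event $I\times\sigma(I)\subseteq G$ is increasing in the remaining cells and has probability $p^{m(m-1)}=K^{1-m}\le1/2$. Decreasing events under a product measure are positively correlated (Harris's inequality). So none of these events occurs with probability at least

$$(1-K^{1-m})^{\binom Km}\ge4^{-K/m!}\ge2^{-K}.$$

Thus $\mathbb E|\mathcal F_G|\ge K!\,(p/2)^K\ge(K^{1-1/m}/(2e))^K$, and $2e<6$. ∎

### B.3 Proof for Theorem 3

All our hard distributions have the following form. The feature is uniform on a finite set $\mathcal X_0$ with $|\mathcal X_0|\ge N$. With probability $3/4$ the observed label is $f^*(x)$. Otherwise it is drawn from a distribution $Q_x$ that does not depend on $f^*$. Assumption 2 then holds with margin $1/2$.

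We draw $f^*$ from a prior on $\mathcal F$. Write $P_x$ for the conditional law of $f^*(x)$ given the values of $f^*$ on $\mathcal X_0\setminus\{x\}$.

**Lemma 6.** *Averaged over the prior, every sieve has expected error at least*

$$\frac1{4e}\min_{x\in\mathcal X_0}\ \mathbb E\sum_y\min\bigl\{3P_x(y),\ (1-P_x(y))Q_x(y)\bigr\}.$$

*Proof.* Fix $n$ and condition on $x_n=x$. With probability $(1-1/|\mathcal X_0|)^{N-1}\ge1/e$, no other example has feature $x$. On that event, reveal $f^*$ on $\mathcal X_0\setminus\{x\}$ to the sieve. The other examples are then conditionally independent of $(f^*(x),\tilde y_n)$.

Example $n$ is clean with observed label $y$ with probability at least $\frac34P_x(y)$. It is corrupted with observed label $y$ with probability $\frac14(1-P_x(y))Q_x(y)$. Any decision on seeing $y$ contributes at least the smaller of these numbers to the error. ∎

In the next lemma, each point $x$ has its own *default* label $\bot_x$, and $\mathcal F$ is closed under resetting values to their defaults. Let $\nu$ be a finitely supported distribution on non-default labels. For each $x\in\mathcal X_0$, let $\nu_x$ be $\nu$ conditioned on some event of probability $p$, and suppose $\alpha:=\beta p\le1/2$. Among the members of $\mathcal F$ that are default outside $\mathcal X_0$, use the prior

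$$\mathbb P(f^*=f)\ \propto\prod_{x:\ f(x)\ne\bot_x}\alpha\,\nu_x(f(x)).$$

For distinct points $x_i\in\mathcal X_0$ and non-default labels $y_i$,

$$\mathbb P\bigl(f^*(x_i)=y_i\text{ for all }i\le t\bigr)\le\prod_{i\le t}\alpha\,\nu_{x_i}(y_i). \tag{5}$$

Indeed, resetting these points is injective on the event, and the weight before resetting is the right side of (5) times the weight afterwards.

**Lemma 7.** *Suppose that for every $x\in\mathcal X_0$, replacing $f^*(x)$ by an independent draw from $\nu_x$ gives a function outside $\mathcal F$ with probability at most $1/4$. Then $R_N(\mathcal F)\ge\alpha/44$.*

*Proof.* Let $\tau:=(\beta-1)p/2\le1/4$ and $Q_x:=(1-\tau)\nu+\tau\nu_x$. Since $p\,\nu_x\le\nu$,

$$\tfrac\alpha2\,\nu_x\le Q_x\le\beta(1-\tau)\,\nu .$$

Also $\pi\ge(1-\tau)\nu/4$ for every $f^*$. Hence $Q_x/4\le\beta\pi$, and Assumption 3 holds.

Given the other values of $f^*$, call a non-default label $y$ *allowed* if placing it at $x$ gives a member of $\mathcal F$. For some normalizer $Z\le1+\alpha\le3/2$, we have $P_x(\bot_x)=1/Z$, and $P_x(y)=\alpha\nu_x(y)/Z$ for allowed $y$.

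Each allowed $y$ therefore contributes at least $\alpha\nu_x(y)/(2Z)\ge\alpha\nu_x(y)/3$ to the sum in Lemma 6. The allowed labels have expected $\nu_x$-mass at least $3/4$. This gives $R_N(\mathcal F)\ge\alpha/(16e)>\alpha/44$. ∎

**The class $\mathcal F_d$.** Let $\mathcal X=\mathbb N$. The non-default labels are pairs $(S,t)$, where $S\subset\mathbb N$ is finite and $t$ is a positive integer. A function $f$ belongs to $\mathcal F_d$ if:

- it is injective;
- each $f(x)$ is either $\bot_x$ or a pair $(S,t)$ with $x\in S$;
- it has no *clique*, meaning $m$ distinct points with non-default labels whose sets each contain all $m$ points.

Injectivity gives sink dimension $1$. A default label is available at only one point, so realizing all arrangements of $m$ labels on $m$ points would create a clique. On the other hand, $d$ distinct labels whose sets contain $d$ given points can be arranged freely on them, with defaults elsewhere. So the shuffle dimension is $d$.

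Suppose first that $\beta^m\le N$. Take $\mathcal X_0=[N]$ and $p=\frac12(\beta N)^{-1/(m+1)}$, so that

$$\alpha=\tfrac12(\beta^m/N)^{1/(m+1)}\le\tfrac12 .$$

Under $\nu$, the set $S$ contains each element of $[N]$ independently with probability $p$, and $t$ is independent and uniform on $[8N]$. Let $\nu_x$ be $\nu$ conditioned on $x\in S$.

A fresh label at $x$ violates injectivity with probability at most $1/8$. By (5), it creates a clique with $m-1$ specified other points with probability at most $p^{m-1}(\alpha p^{m-1})^{m-1}$. A union bound over those points gives at most

$$(N\alpha p^m)^{m-1}=2^{-(m+1)(m-1)}\le1/8 .$$

Lemma 7 now gives the first bound. If $\beta^m>N$, use the construction with $N^{1/m}$ in place of $\beta$.

**The class $\mathcal F'_s$.** Let $\mathcal X=\mathbb N^2$. Require $f(a,i)\in\{a,\bot_{(a,i)}\}$, with each label $a$ used at most $s$ times. Two points share at most one available label, so the shuffle dimension is $1$. The sink dimension is $s$.

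Suppose first that $\beta s\le N$. Take $r=\lceil2\sqrt{\beta N/s}\rceil$ and $\mathcal X_0=[r]\times[\lceil N/r\rceil]$. Let $\nu$ be uniform on $[r]$, and let $\nu_{(a,i)}$ be the point mass at $a$. Then $p=1/r$ and

$$\tfrac13\sqrt{\beta s/N}\le\alpha\le\tfrac12 .$$

Placing $a$ at $(a,i)$ is forbidden only if $s$ other points already have label $a$. By (5), the expected number of such points is at most $\alpha N/r\le s/4$. Markov's inequality and Lemma 7 give the second bound. If $\beta s>N$, use the subclass with parameter $s'=\min\{s,N\}$, and replace $\beta$ by $N/s'$. ∎

*Proof of the lower bound in Corollary 2.* Let $e_0,\dots,e_N$ be the standard basis of $\mathbb Q^{N+1}$. In the hard instance for $\mathcal F_1$, represent the point $x$ and the label $\bot_x$ by $e_x$. Represent the label $(S,t)$ by $te_0+\sum_{i\in S}e_i$. Distinct labels receive distinct vectors.

For $f$ in the support of the prior, $\langle f(x),e_x\rangle=1$. For $x\ne x'$, the numbers $\langle f(x),e_{x'}\rangle$ and $\langle f(x'),e_x\rangle$ lie in $\{0,1\}$. They are not both $1$, because $f$ has no clique of size two. Hence $\langle f(x)-f(x'),e_x-e_{x'}\rangle\ge1$. The prior is therefore supported on $\mathcal M(\{e_1,\dots,e_N\})$, and the same lower bound applies. ∎

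### B.4 Proof for Theorem 4

The finite case follows from Theorem 2. In both infinite cases we use a distribution $Q_x=Q$ that does not depend on $x$. Then $\pi\ge Q/4$, so Assumption 3 holds already with $\beta=1$.

If $d(\mathcal F)=\infty$, take $2N$ points and $2N$ labels with every arrangement realizable. Let $\mathcal X_0$ consist of $N$ of the points. Let $f^*$ restrict to a uniformly random injection from $\mathcal X_0$ into these labels, and let $Q$ be uniform on them. Then $P_x$ is uniform on $N+1$ labels, and the sum in Lemma 6 equals $1/2$.

If $s(\mathcal F)=\infty$, take $N$ points with labels $a,b_1,\dots,b_N$ as in the definition. Independently set $f^*(x_i)=a$ with probability $1/4$, and $f^*(x_i)=b_i$ otherwise. Let $Q$ be the point mass at $a$. The sum in Lemma 6 equals $3/4$.

In both cases $R_N(\mathcal F)\ge1/(8e)>1/22$. ∎

## C Other Justifications

### C.1 CORES² over Confident Predictors

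Suppose there are $K\ge2$ labels, and let $\hat\pi$ be their observed frequencies. Cheng et al. (2021) stabilize the logarithm by adding a small constant to its argument. With this convention in all loss terms, a one-hot predictor has cross-entropy $\ell_0+\ell_1\mathbb 1(f(x)\ne y)$, where $\ell_1>0$. The first model update of CORES² therefore minimizes

$$\sum_n\bigl[\mathbb 1(f(x_n)\ne\tilde y_n)+\beta\hat\pi_{f(x_n)}\bigr].$$

Its threshold keeps an example when the loss is below the average over labels, which happens exactly when $f(x_n)=\tilde y_n$. This is an agreement sieve with slack $\xi=\beta(\max_j\hat\pi_j-\min_j\hat\pi_j)$.

If $\pi$ is uniform, then

$$\mathbb E\xi\le2\beta\,\mathbb E\|\hat\pi-\pi\|_2\le2\beta/\sqrt N .$$

This is at most $2(\beta^{d+1}/N)^{1/(d+2)}$ whenever $\beta^{d+1}\le N$, so the slack changes only the constant in Theorem 2.

### C.2 The Hard Distributions Satisfy the Whole Window

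For the transition row $i=f^*(x)$ that generates the data, the window of Cheng et al. (2021) consists of Assumption 3 and two further conditions:

$$T_i(x)-\mathbb E[T_i(X)\mid Y=i]\le\beta\pi_i,\qquad\beta(\pi_i-\pi_j)\le T_i(x)-T_j(x).$$

We check them for the value of $\beta$ used in each construction. The first always holds, since $T_i(x)=\frac34+\frac14Q_x(i)$ and $Q_x/4\le\beta\pi$.

In Appendix B.4 we have $\beta=1$, and

$$\pi_i-\pi_j\le\tfrac34+\tfrac14\bigl(Q(i)-Q(j)\bigr)=T_i(x)-T_j(x).$$

In Appendix B.3 it suffices to check $\beta\max_j\pi_j\le1/2$. For $\mathcal F_d$ this holds when $N\ge4$, because $\pi_j\le1/N$ and $\beta\le\sqrt N$. For $\mathcal F'_s$ it holds because $\pi_j\le1/r$ and $\beta/r=\alpha\le1/2$.
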